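# What Local Steps Are Worth When System Heterogeneity Depends on the Data: Minimax Rates for Federated Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bilevel methods handle unequal numbers of local steps by dividing each client's update by its step count. This rule can be biased when the count depends on the samples, as it may under deadlines and early stopping. We determine the minimax complexity of nonconvex–strongly-convex federated bilevel optimization with stateless clients, for every bounded law of the step count $\tau$ and four levels of dependence between $\tau$ and the data. Under smoothness of order $s$, with $P$ clients per round and small $\epsilon$, finding an $\epsilon$-stationary point takes $\epsilon^{-3/2-1/(2s)}/(P\tau_\star)$ rounds, up to constants and a factor of at most $\log^3(2\tau_\star)$. In the main case, where $\tau$ is an arbitrary stopping time,
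$$\tau_\star=\min_k\ k/\Pr(\tau\le k)^{1/s}.$$
For $s=1$ this is the harmonic mean of $\tau$, up to a logarithm. The speedup is attainable even though, for estimating a single hypergradient, all steps beyond the guaranteed minimum are useless in the worst case. If $\tau$ may also depend on unfinished samples, then $\tau_\star$ falls to that minimum. One single-loop algorithm gives all the upper bounds, and the lower bounds hold for all randomized algorithms.

## 1 Introduction

Bilevel optimization models hyperparameter tuning, meta-learning and representation learning. In its federated form (FBO), clients differ in their data and in how much they compute per round. ShroFBO (Yang et al., 2023) and ASFBO [ASFBO] address both differences with the normalized averaging of Wang et al. (2020). The ASFBO analysis gives a speedup in the average step count under nearly full participation. Under partial participation it gives $O(P^{-1}\epsilon^{-2})$ rounds, with no gain from local steps. It also takes the step counts to be comparable and fixed independently of the samples.

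In practice the two kinds of heterogeneity interact. A client that draws long sequences completes fewer steps before a deadline, and a client that monitors its loss stops because of what it has seen. An unnormalized sum then overweights fast clients, while a normalized sum overweights the samples that caused an early stop.

This paper determines how much local computation is worth, to any algorithm, when its amount is coupled to the data. Write
$$\Pi(k)=\Pr(\tau\le k),\qquad \bar\tau=\mathbb E\tau,\qquad \tau_{[a]}=\min_{k\ge\tau_{\min}}\frac{k}{\Pi(k)^a},$$
where $\tau_{\min}$ is the smallest possible count. Table 1 gives the answer.

Table 1: Leading term of the round complexity under partial participation, with $E_s=\epsilon^{-3/2-1/(2s)}$.

| Result | $\tau$ may depend on | Order | Rounds | Tight up to |
|---|---|---|---|---|
| ShroFBO, ASFBO | the client (comparable counts) | $s=2$ | $\epsilon^{-2}/P$ | no lower bound |
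| **Model (I)** | nothing | all $s$ | $E_s/(P\bar\tau)$ | constants |
| **Model (C)** | the client | all $s$ | $E_s/(P\tau_{[1+1/s]})$ | $\log^3(2\tau_\star)$ |
| **Model (S)** | the client and its completed steps | all $s$ | $E_s/(P\tau_{[1/s]})$ | $\log^3(2\tau_\star)$ |
| **Model (A)** | also unfinished samples | all $s$ | $E_s/(P\tau_{\min})$ | constants |

The order $s=1$ is the standard bilevel smoothness assumption, and $s=2$ is the one used in [ASFBO].

### 1.1 Main Contributions

- **A multiscale algorithm.** MS-FBO splits the change of the bilevel update direction into pieces at different length scales. Fine pieces are small on every client, so they tolerate selection bias and can use many local steps. Coarse pieces use only steps that nearly all clients complete, and they need few clients per iteration. In model (S), the stopping rule may be unknown, adversarial and time-varying.
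- **Matching lower bounds.** We construct stopping rules under which ordinary clients mask a slow minority. One reduction turns such rules into lower bounds for all four models. It allows arbitrary local updates and unlimited messages.
- **Optimization gains where estimation cannot.** In model (S), one accurate hypergradient needs $\Omega(1/(\tau_{\min}\epsilon))$ clients. The optimization speedup over using $\tau_{\min}$ steps can nevertheless be arbitrarily large.
- **The loss comes from the interaction.** Heterogeneous data with independent counts retain the full speedup $\bar\tau$. So do identical clients with arbitrary stopping times. Together they reduce it to $\tau_{[1/s]}$.

## 2 Related Works

**Bilevel and nonconvex optimization:** We use the regularity estimates of Ghadimi & Wang (2018) and the three-variable formulation of Dagréou et al. (2022). For single-level problems, the rate $\epsilon^{-2}$ is optimal at $s=1$ (Arjevani et al., 2023). At $s=2$, the rate $\epsilon^{-7/4}$ is due to Fang et al. (2019) and Cutkosky & Mehta (2020), with a lower bound by Arjevani et al. (2020). Pan & Yang (2026) study higher-order smoothness for bilevel problems with first-order oracles. Our subject is the dependence on the law of $\tau$, rather than the exponent of $\epsilon$.

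**Federated optimization with system heterogeneity:** Wang et al. (2020) identified the bias caused by unequal step counts. Tyurin & Richtárik (2023) proved optimal time bounds for data-independent speeds, where a harmonic mean appears. Their class requires smoothness only of the average objective, which is why model (C) can do better here. Morishita (2026) studies selection bias in enrollment and participation. SCAFFOLD removes data heterogeneity from the leading term by keeping client state (Karimireddy et al., 2020), while Patel et al. (2022) use smooth sample functions. We assume neither. The bias of stopped averages is classical (Chow & Robbins, 1965; Glynn & Heidelberger, 1991). We know of no earlier minimax analysis of federated optimization with sample-dependent step counts.

**Techniques:** Our estimator builds on recursive gradient differences (Fang et al., 2018), their nested and tree forms (Zhou et al., 2018; Arora et al., 2023), and multilevel telescoping (Giles, 2008). The hard objective adapts the chains of Carmon et al. (2020) and the smooth frontier indicator of Arjevani et al. (2023). Hiding each link behind many weakly biased signs is the idea of Peng et al. (2026). The new ingredients are the scale-dependent truncation of local work and the masking rules of Lemma 4.

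## 3 Preliminary

### 3.1 Federated Bilevel Optimization

Let $i$ be a random client, and let $F=\mathbb E_if_i$ and $G=\mathbb E_ig_i$. The problem is
$$\min_{x\in\mathbb R^p}\Phi(x)=F(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^q}G(x,y).$$

Each round draws $P$ independent clients, which are anonymous and keep no state. In one *local step*, a client chooses a point, draws a fresh sample $\xi$ from its own distribution, and evaluates $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ there on that sample. The choice may use the server's instructions, earlier answers and a fresh random seed. The client completes $\tau\ge1$ steps and may report $\tau$ and everything those steps produced.

### 3.2 Coupled Data and System Heterogeneity

Fix a law $\nu$ supported in $\{1,\dots,\tau_{\max}\}$. Given the past, the contacts in a round are independent, and each step count has law $\nu$. The coupling of $\tau$ with the client and its samples is unknown. It may change with the history and the instructions. We consider four nested models.

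- **(I) Independent:** $\tau$ is independent of the client, the samples and the seeds.
- **(C) Client-dependent:** given the client, $\tau$ is independent of the samples and the seeds.
- **(S) Stopping time:** the decision to perform step $m$ may depend on the client and on steps $1,\dots,m-1$. It is made before the sample and seed of step $m$ are drawn.
- **(A) Anticipating:** the coupling is arbitrary.

A deadline that lets the current step finish falls under (S). A deadline that aborts the current step generally falls only under (A). We define the *effective step count* by
$$\tau_\star=\bar\tau,\quad \tau_{[1+1/s]},\quad \tau_{[1/s]},\quad \tau_{\min}\qquad\text{in (I), (C), (S), (A), respectively.}$$

### 3.3 Federated Hypergradient Estimation

Let $z^*(x)=[\nabla^2_{yy}G]^{-1}\nabla_yF$, evaluated at $(x,y^*(x))$. At that point, $\nabla\Phi=\nabla_xF-\nabla^2_{xy}G\,z^*$. For $w=(x,y,z)$ define
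$$H_i(w)=\Big(\gamma^2(\nabla_xf_i-\nabla^2_{xy}g_i\,z),\ \ \nabla_yg_i,\ \ \gamma(\nabla^2_{yy}g_i\,z-\nabla_yf_i)\Big),\qquad H=\mathbb E_iH_i,$$
where $\gamma$ is a small constant fixed in Lemma 3. One local step gives an unbiased estimate $H_i(w;\xi)$ of $H_i(w)$.

## 4 MS-FBO: A Multiscale Single-Loop Federated Bilevel Optimization Framework

### 4.1 Communication Rounds and Stencils

The server sends each client a *stencil*, which is a finite list $A$ of points $v_b$ with coefficients $c_b$. We write $AH=\sum_bc_bH(v_b)$ and $|A|=\sum_b|c_b|$.

Let $\mathcal L_0,\dots,\mathcal L_s$ be the Lagrange basis polynomials for the nodes $0,\dots,s$. The stencil from $w$ to $w'$ with *magnification* $\lambda\ge1$ is
$$v_b=w+b\lambda(w'-w),\qquad c_b=\mathcal L_b(1/\lambda)-\mathcal L_b(0),\qquad b=0,\dots,s.\tag{1}$$
It approximates $H(w')-H(w)$. A larger $\lambda$ gives less noise and more approximation error.

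### 4.2 Client-Side Local Update and Aggregation

At step $m$, the client picks $b$ with probability $|c_b|/|A|$ and computes
$$X_m=|A|\operatorname{sgn}(c_b)H_i(v_b;\xi_m).$$
The client also receives a *tolerance* $\pi\in[0,1)$. Put $k=Q(\pi)$, where $Q(u)=\min\{k:\Pi(k)>u\}$. The client returns the vector $Y$ below, whose noise factor is $v(\pi)$.

| Model | Returned vector $Y$ | $v(\pi)$ |
|---|---|---|
| (I) | $\bar\tau^{-1}\sum_{m\le\tau}X_m$ | $1/\bar\tau$ |
| (C) | $\max(\tau,k)^{-1}\sum_{m\le\tau}X_m$ | $\mathbb E[1/\max(\tau,k)]$ |
| (S) | $k^{-1}\sum_{m\le\min(\tau,k)}X_m$ | $1/k$ |
| (A) | $\tau_{\min}^{-1}\sum_{m\le\tau_{\min}}X_m$ | $1/\tau_{\min}$ |

In (S) the denominator is fixed in advance, so the noise remains a martingale.

### 4.3 Server-Side Global Aggregation and Update

Let $\ell=\lceil\log_2(2\tau_\star/\tau_{\min})\rceil$ in (C) and (S), and $\ell=1$ otherwise. Let $\kappa=\mathbb E\tau^2/\bar\tau^2$ in (I), and $\kappa=1$ otherwise.

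For an integer $J\ge1$, set $\eta=2^{-sJ}$ and $M=\eta^{-2}$. For $j=0,\dots,J$, define radii, error budgets and tolerances by
$$r_j=2^{j-J},\qquad a_j=\frac14\Big(\frac{2^{-(j-\ell)_+/2}}{\ell}+\sqrt{r_j}\Big),\qquad \pi_j=a_j2^{-js}\,\mathbf 1\{j<J\}.$$
For $\delta\le r_j$, define the batch size
$$n_j(\delta)=\Big\lceil\Big(\frac{\delta}{r_j}\Big)^{3/2}\frac{\kappa r_j^2+v(\pi_j)}{a_j\eta^2}\Big\rceil.\tag{2}$$

---

**Algorithm 1** MS-FBO

Start from $w_0=0$. For $t=0,\dots,M-1$:

1. If $\eta t$ is an integer, let $h_t$ be the average of $H_i(w_t;\xi_1)$ over the first steps of $\eta^{-2}$ clients. Go to step 5.
2. Let $2^e$ be the largest power of two dividing $t$. Set $t'=t-2^e$ and $\delta=2^e\eta$.
3. For each $j\le J$ with $r_j\ge\delta$, let $A_j$ be the stencil from $w_{t'}$ to $w_t$ with magnification $r_j/\delta$. Put $A_{J+1}=0$ and $D_j=A_j-A_{j+1}$.
4. Send $(D_j,\pi_j)$ to $n_j(\delta)$ fresh clients and average their replies into $\bar Y_j$. Set $h_t=h_{t'}+\sum_j\bar Y_j$.
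5. Set $w_{t+1}=w_t-\eta h_t/\|h_t\|$, with $0/0=0$. Project its $z$-block onto the ball of radius $L/\mu$.

**Output** $x_t$, with $t$ uniform among the $M/2$ indices having the smallest $\|h_t\|$.

---

An iteration that needs $N$ clients uses $\lceil N/P\rceil$ rounds.

## 5 Theoretical Analysis

### 5.1 Definitions and Assumptions

Fix an integer $s\ge1$ and constants $0<\mu\le L$ and $\sigma,\Delta>0$. Matrices and tensors carry the operator norm.

**Assumption 1** (Strong Convexity and Smoothness). *Each $g_i(x,\cdot)$ is $\mu$-strongly convex. The maps $\nabla^kf_i$ for $0\le k\le s$ and $\nabla^kg_i$ for $1\le k\le s+1$ are $L$-Lipschitz.*

**Assumption 2** (Bounded Variance). *For every client and point, the sample values of $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are unbiased, with mean squared error at most $\sigma^2$.*

**Assumption 3** (Heterogeneity and Initialization). *For all $i$ and $x$, $\|\nabla_yg_i(x,y^*(x))\|\le L$. Also, $\Phi(0)-\inf\Phi\le\Delta$ and $\|y^*(0)\|^2\le\Delta$.*

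Unlike the mean-square condition in [ASFBO], this heterogeneity bound is imposed on each client, but only at the lower-level solution.

**Definition 1** (Minimax Round Complexity). *$T^*(\epsilon)$ is the least $T$ for which some randomized $T$-round algorithm guarantees $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$. The guarantee must hold in all dimensions, for all problems satisfying Assumptions 1–3, and for all couplings in the given model.*

Throughout, $c,C>0$ depend only on $s,L,\mu,\sigma,\Delta$. They never depend on $\nu$, $P$, $\epsilon$ or the dimensions.

### 5.2 Convergence and Complexity Analysis

**Theorem 1** (Convergence of MS-FBO). *In each model, for every $\epsilon\in(0,1]$, Algorithm 1 with a suitable $\eta\asymp\sqrt\epsilon$ satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$. Its number of rounds is at most*
$$C\left(\frac1\epsilon+\frac{\kappa}{P\epsilon^{3/2}}+\frac{\ell^3}{P\tau_\star\,\epsilon^{3/2+1/(2s)}}\right).$$

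**Theorem 2** (Lower Bound). *In each model and for every $\nu$, there is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all $P$,*
$$T^*(\epsilon)\ge\frac{c}{P\tau_\star\,\epsilon^{3/2+1/(2s)}}.$$
*This holds already for single-level problems. In (I) and (A), it holds with identical clients.*

**Corollary 1** (Minimax Complexity). *For every $\nu$ and $P$, and all sufficiently small $\epsilon$,*
$$\frac c{\tau_\star}\le P\,\epsilon^{3/2+1/(2s)}\,T^*(\epsilon)\le\frac{C\ell^3}{\tau_\star}.$$
*If all clients have the same data distribution, then in (C) and (S) these bounds hold with $\tau_\star=\bar\tau$ and $\ell=1$.*

The speedup in (S) cannot be obtained by estimating each hypergradient separately.

**Proposition 1** (A Single Hypergradient). *In (S), for every $\nu$ and all sufficiently small $\epsilon$, estimating $\nabla\Phi(0)$ with mean squared error $\epsilon$ requires at least $c/(\tau_{\min}\epsilon)$ clients.*

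The proofs are in Appendices A and B.

## 6 Examples

**Two speeds.** Let $\tau=1$ with probability $K^{-1/3}$, and $\tau=K$ otherwise. For large $K$, the effective step counts are polynomially separated.

| | (I) | (C) | (S) | (A) |
|---|---|---|---|---|
| $s=1$ | $\approx K$ | $K^{2/3}$ | $K^{1/3}$ | $1$ |
| $s=2$ | $\approx K$ | $K^{1/2}$ | $K^{1/6}$ | $1$ |

**Harmonic mean.** We have $\Pi(k)/k\le\mathbb E[1/\tau]=\int_0^1du/Q(u)$ and $Q(u)\ge\max(\tau_{\min},\tau_{[1]}u)$. Hence
$$\frac1{\tau_{[1]}}\le\mathbb E\frac1\tau\le\frac{1+\ln(\tau_{[1]}/\tau_{\min})}{\tau_{[1]}}.$$
Under standard smoothness, the harmonic mean therefore governs model (S), up to logarithms.

**Normalized averaging.** Let the gradient noise be $\sigma\xi_m$, with fair signs $\xi_m$. Stop after one step if $\xi_1=1$, and after two steps otherwise. With momentum parameter $\beta$, the noise in the reweighted ASFBO direction is $\sigma$ in the first case and $\sigma(-(2-\beta)+\beta\xi_2)/2$ in the second. Its mean is $\sigma\beta/4$ for every $P$. Normalization is thus biased in (S), even with identical clients and comparable counts.

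## 7 Conclusion

The value of local computation depends on what determines its amount. With heterogeneous data, a stopping time leaves $\min_kk/\Pi(k)^{1/s}$ effective steps, and an anticipating rule can leave only $\tau_{\min}$. Our bounds match in the leading term as $\epsilon\to0$. We have not determined the logarithmic factor in (C) and (S), the optimal lower-order terms, or the dependence on $L/\mu$. Stateful clients and oracles that evaluate one sample at several points are outside our model.

## References

- [ASFBO] Communication-efficient adaptive federated bi-level optimization with data and system heterogeneity. Manuscript.
- Arjevani, Carmon, Duchi, Foster, Sekhari, Sridharan (2020). Second-order information in non-convex stochastic optimization: power and limitations. COLT.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. Math. Program.
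- Arora, Bassily, González, Guzmán, Menart, Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. ICML.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. Math. Program.
- Chow, Robbins (1965). On optimal stopping rules for $S_n/n$. Illinois J. Math.
- Cutkosky, Mehta (2020). Momentum improves normalized SGD. ICML.
- Dagréou, Ablin, Vaiter, Moreau (2022). A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS.
- Fang, Li, Lin, Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS.
- Fang, Lin, Zhang (2019). Sharp analysis for nonconvex SGD escaping from saddle points. COLT.
- Ghadimi, Wang (2018). Approximation methods for bilevel programming. arXiv:1802.02246.
- Giles (2008). Multilevel Monte Carlo path simulation. Oper. Res.
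- Glynn, Heidelberger (1991). Analysis of parallel replicated simulations under a completion time constraint. ACM TOMACS.
- Karimireddy, Kale, Mohri, Reddi, Stich, Suresh (2020). SCAFFOLD: stochastic controlled averaging for federated learning. ICML.
- Morishita (2026). Who trains matters: federated learning under enrollment and participation selection biases. arXiv:2604.26604.
- Pan, Yang (2026). Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
- Patel, Wang, Woodworth, Bullins, Srebro (2022). Towards optimal communication complexity in distributed non-convex optimization. NeurIPS.
- Peng, Tang, Jia (2026). Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- Tyurin, Richtárik (2023). Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS.
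- Wang, Liu, Liang, Joshi, Poor (2020). Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS.
- Yang, Xiao, Ji (2023). SimFBO: towards simple, flexible and communication-efficient federated bilevel learning. NeurIPS.
- Zhou, Xu, Gu (2018). Stochastic nested variance reduction for nonconvex optimization. NeurIPS.

# Supplementary material

## A Convergence Analysis Details

### A.1 Notation and Basic Properties

Under Assumption 1, $y^*$ and $\nabla\Phi$ are $C$-Lipschitz (Ghadimi & Wang, 2018, Lemma 2.2). The map $z^*$ is a product of bounded Lipschitz maps, so it is also $C$-Lipschitz. Moreover, $\|z^*\|\le L/\mu$. Put
$$e_y=\|y-y^*(x)\|,\qquad e_z=\|z-z^*(x)\|,\qquad R=\|\nabla\Phi(x)\|+e_y+e_z,$$
$$V=\Phi(x)-\inf\Phi+\tfrac12e_y^2+\tfrac12e_z^2.$$
A subscript $t$ denotes evaluation at $w_t$. We have $V_0\le C$ and $\|w_{t+1}-w_t\|\le\eta$.

Every point queried at iteration $t$ is within distance $s+1$ of $w_t$. It lies in the convex set $\{\|z\|\le L/\mu+s\}$, on which $\nabla^kH_i$ is $C$-Lipschitz for $0\le k\le s-1$. Assumptions 2 and 3 give, at every such point $v$,
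$$\mathbb E_\xi\|H_i(v;\xi)\|^2\le C(1+V_t).\tag{3}$$

### A.2 Properties of the Stencils

**Lemma 1** (Stencil Bounds). *In step 3 of Algorithm 1, every client satisfies*
$$\|A_jH_i-(H_i(w_t)-H_i(w_{t'}))\|\le C\delta r_j^{s-1},$$
*and the left side is zero if $r_j=\delta$. Moreover, $|D_j|\le C\delta/r_j$ and $\|D_jH_i\|\le C\delta r_j^{s-1}$.*

*Proof.* Let $\lambda=r_j/\delta$ and $\psi(u)=H_i(w_{t'}+u(w_t-w_{t'}))$. By (1), $|A_j|\le C/\lambda$. The identity $\sum_bc_b\psi(b\lambda)=\psi(1)-\psi(0)$ holds for every $\psi$ when $\lambda=1$. It holds for every $\lambda$ when $\psi$ is a polynomial of degree at most $s$.

Since $\|w_t-w_{t'}\|\le\delta$, the degree-$(s-1)$ Taylor remainder of $\psi$ at $u\in[0,s\lambda]$ has norm at most $C(u\delta)^s$. The error is therefore at most
$$(C/\lambda)(\lambda\delta)^s+C\delta^s\le C\delta r_j^{s-1}.$$
For $j<J$, the bounds on $D_j$ follow by the triangle inequality. For $j=J$, use $r_J=1$ and $\|H_i(w_t)-H_i(w_{t'})\|\le C\delta$. ∎

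### A.3 Properties of the Local Aggregates

**Lemma 2** (Bias and Second Moment). *Condition on the past. Suppose that $\|AH_i\|\le B$ and $\mathbb E[\|X_m\|^2\mid i]\le S^2$ for every $i$. Then*
$$\|\mathbb EY-AH\|\le\pi B,\qquad \mathbb E\|Y\|^2\le2\kappa B^2+2S^2v(\pi).$$
*Furthermore,*
$$v(\pi)\le\min(1,2^\ell/\tau_\star),\qquad \pi^{1/s}v(\pi)\le(1+s)/\tau_\star.\tag{4}$$

*Proof.* Write $Y=W\cdot AH_i+Z$. Here $W$ is the sum of the weights placed on the $X_m$, and $Z$ is the same weighted sum of the vectors $X_m-AH_i$.

In all four models, $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le S^2v(\pi)$:

- In (I) and (C), condition on $i$ and $\tau$.
- In (S), $Z=k^{-1}\sum_{m\le k}\mathbf 1\{\tau\ge m\}(X_m-AH_i)$ is a sum of martingale differences.
- In (A), $Z$ does not involve $\tau$.

In (I), $W=\tau/\bar\tau$ is independent of $i$, with mean $1$ and second moment $\kappa$. In the other models, $0\le W\le1$ and $\Pr(W\ne1)\le\Pr(\tau<k)\le\pi$. This proves the first two bounds.

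In (I) and (A), $v=1/\tau_\star$, so (4) is immediate. In (C) and (S), its first part follows from $v\le1/\tau_{\min}$. For its second part, $\Pi(Q(u))>u$ implies $Q(u)\ge\tau_{[a]}u^a$. Taking $a=1/s$ settles (S). In (C), take $a=1+1/s$ and $\pi>0$. Then
$$v(\pi)=\int_0^1\frac{du}{Q(\max(u,\pi))}\le\frac1{\tau_\star}\Big(\pi^{-1/s}+\int_\pi^1u^{-1-1/s}\,du\Big)\le\frac{(1+s)\pi^{-1/s}}{\tau_\star}.\qquad∎$$

### A.4 Descent of the Lyapunov Function

**Lemma 3** (Descent). *For a sufficiently small constant $\gamma$, we have $cR_t\le\|H(w_t)\|\le CR_t$. With $E_t=h_t-H(w_t)$, we also have*
$$V_{t+1}\le V_t-c\eta R_t+C\eta\|E_t\|+C\eta^2.\tag{5}$$

*Proof.* Drop the index $t$ and let $g=\|\nabla\Phi(x)\|$. Let $C_0$ be a Lipschitz constant of $y^*$ and $z^*$, and define
$$\mathcal D(u)=-\langle\nabla\Phi,u_x\rangle-\langle y-y^*,u_y\rangle-\langle z-z^*,u_z\rangle+C_0(e_y+e_z)\|u_x\|.$$
This function is positively homogeneous and $CR$-Lipschitz. Smoothness of $\Phi$ and expansion of the squares give
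$$V(w-\eta u)\le V(w)+\eta\mathcal D(u)+C\eta^2\qquad\text{for }\|u\|\le1.$$
The projection does not increase $V$, because its ball contains $z^*$.

Assumption 1 gives
$$\|\nabla_xF-\nabla_{xy}^2G\,z-\nabla\Phi\|\le C(e_y+e_z),\qquad \langle y-y^*,\nabla_yG\rangle\ge\mu e_y^2,$$
$$\langle z-z^*,\nabla_{yy}^2G\,z-\nabla_yF\rangle\ge\mu e_z^2-Ce_ye_z.$$
Hence, with $C$ independent of $\gamma$,
$$\mathcal D(H)\le-\gamma^2g^2-\mu e_y^2-\gamma\mu e_z^2+C\gamma e_ye_z+C\gamma^2(e_y+e_z)R.$$
By Young's inequality, the last two terms are at most $\frac12\gamma^2g^2+\frac\mu2e_y^2+C\gamma^2(e_y^2+e_z^2)$. For small $\gamma$, it follows that $\mathcal D(H)\le-cR^2$.

Since $|\mathcal D(H)|\le CR\|H\|$, we get $\|H\|\ge cR$. The bound $\|H\|\le CR$ follows from Lipschitz continuity and $H(x,y^*,z^*)=(\gamma^2\nabla\Phi,0,0)$.

Now let $u=h/\|h\|$, and let $c'$ be a small constant. If $\|E\|\le c'R$, then $\mathcal D(h)\le-cR^2/2$ and $\|h\|\le CR$, so $\mathcal D(u)\le-c''R$. Otherwise, $\mathcal D(u)\le CR\le-c''R+C'\|E\|$. Both cases give (5). ∎

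### A.5 Proof of Theorem 1

**Tracking error.** Let $\bar V=\max_{t<M}\mathbb EV_t$, which is finite because the iterates are bounded. Unroll the recursion $t\to t'\to\cdots$ until the last use of step 1. The values of $\delta$ strictly increase along this chain, so each dyadic value occurs at most once.

Consider one link of the chain. Its stencils $D_j$ sum to $A_{j_0}$, where $j_0$ is the least index with $r_{j_0}\ge\delta$. Note that $r_j^s=2^{js}\eta$. The link contributes three kinds of error.

1. *Approximation.* By Lemma 1, this error is zero if $\delta\ge r_0$. Otherwise it is at most $C\delta r_0^{s-1}=C\eta\,\delta/r_0$.
2. *Selection bias.* By Lemmas 1 and 2, each reply at radius $r_j$ has conditional bias at most $C\pi_j\delta r_j^{s-1}\le Ca_j\eta\,\delta/r_j$.
3. *Noise.* By (3) and the same lemmas, each reply has second moment at most $C(\delta/r_j)^2(\kappa r_j^2+v(\pi_j))(1+\bar V)$. Replies minus their conditional means are martingale differences, hence orthogonal. By (2), their average has second moment at most $Ca_j\eta^2(\delta/r_j)^{1/2}(1+\bar V)$.

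The estimate in step 1 is unbiased, because the first step is always completed. Its mean squared error is at most $C\eta^2(1+\bar V)$.

We have $\sum_ja_j\le C$, and $\sum_\delta(\delta/r_j)^{1/2}\le4$ over dyadic $\delta\le r_j$. Add the first two kinds of error by the triangle inequality, and the noise by orthogonality. This gives
$$\mathbb E\|E_t\|^2\le C\eta^2(1+\bar V).$$
Summing (5) and using $M\eta^2=1$ yields $\bar V\le C+C\sqrt{1+\bar V}$. Hence $\bar V\le C$ and $\mathbb E\|E_t\|^2\le C\eta^2$.

**Accuracy.** Let $\bar E^2=M^{-1}\sum_t\|E_t\|^2$. On every sample path, Lemma 3 gives
$$\frac1M\sum_t\|h_t\|\le\frac CM\sum_t(R_t+\|E_t\|)\le C(\eta+\bar E).$$
Each of the $M/2$ candidate indices has $\|h_t\|$ at most twice this average. Also, $\|\nabla\Phi(x_t)\|\le C(\|h_t\|+\|E_t\|)$. Therefore
$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le C(\eta^2+\mathbb E\bar E^2)\le C\eta^2.$$
Take the least $J\ge1$ for which the right side is at most $\epsilon$.

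**Cost.** Step 1 uses $\eta^{-3}$ clients in total. Rounding in (2) adds at most $M(J+1)\le\eta^{-3}$ clients. Each $\delta$ occurs in at most $M\eta/\delta$ iterations. Summing (2) over $\delta\le r_j$ bounds the remaining clients by
$$4\eta^{-3}\sum_{j=0}^J\frac{\kappa r_j+v(\pi_j)/r_j}{a_j}.$$
Since $a_j\ge\sqrt{r_j}/4$, the terms $\kappa r_j/a_j$ sum to at most $C\kappa$. The other term with $j=J$ is at most $4$.

For $j<J$ we have $1/r_j=\eta^{-1/s}2^{-j}$ and $2^{-j}=(\pi_j/a_j)^{1/s}$. By (4),
$$\frac{2^{-j}v(\pi_j)}{a_j}\le\begin{cases}(1+s)\,a_j^{-1-1/s}/\tau_\star\le C\ell^2/\tau_\star,&j\le\ell,\\[2pt]4\ell\,2^{-(j-\ell)/2}/\tau_\star,&j>\ell.\end{cases}$$
The total number of clients is therefore $N\le C(\kappa\eta^{-3}+\ell^3\eta^{-3-1/s}/\tau_\star)$. The number of rounds is at most $M+N/P$. ∎

## B Lower Bound Details

### B.1 Stopping Rules That Mask the Data

In a *coin model*, a sample of client $i$ is a vector $\omega\in\{\pm1\}^D$ with independent coordinates of mean $\theta_i$. The step count is coupled to the client and its samples, but does not depend on the queries.

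A client's *record* is $(\tau,\omega_1,\dots,\omega_\tau)$. Let $U$ be the reference law, under which $\tau\sim\nu$ and all signs are fair and independent of $\tau$ and of each other. Write $\chi^2$ for the chi-squared divergence of the record's law from $U$.

**Lemma 4** (Masking). *Let $K$ be in the support of $\nu$, and let $\pi=\Pi(K)$. Suppose $\theta D>0$ is sufficiently small in terms of $\nu$. Then each model contains a coin model with $\tau\sim\nu$ and*
$$\mathbb E\theta_i=\theta,\qquad0\le\theta_i\le\theta/\alpha,\qquad\chi^2\le bD\theta^2,$$
*where $\alpha$ and $b$ are as follows.*

| | (I) | (C) | (S) | (A) |
|---|---|---|---|---|
| $\alpha$ | $1$ | $\pi$ | $\pi/4$ | $1$ |
| $b$ | $2\bar\tau$ | $2K/\pi$ | $4K$ | $2\tau_{\min}$ |

*Proof.* Let $\Lambda_k$ be the likelihood ratio of the first $k$ samples under bias $\vartheta$, relative to fair signs. If $kD\vartheta^2\le1$, then under fair signs
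$$\mathbb E(\Lambda_k-1)^2=(1+\vartheta^2)^{kD}-1\le2kD\vartheta^2.\tag{6}$$

**(I)** Give every client bias $\vartheta=\theta$, and draw $\tau$ independently. The record has density $\Lambda_\tau$ with respect to $U$. Apply (6).

**(C)** A fraction $\pi$ of the clients has bias $\vartheta=\theta/\pi$ and draws $\tau$ from $\nu(\cdot\mid\tau\le K)$. The others have bias zero and draw from $\nu(\cdot\mid\tau>K)$. The density is $\Lambda_\tau$ on $\{\tau\le K\}$ and $1$ elsewhere. Hence $\chi^2\le2\pi KD\vartheta^2=2KD\theta^2/\pi$.

**(S)** If $\pi>1/2$, use the construction for (C). Otherwise, a fraction $\pi/4$ of the clients is *special*, with bias $\vartheta=4\theta/\pi$. The others are *ordinary*, with bias zero.

Independently of everything else, draw $k\sim\nu(\cdot\mid\tau\le K)$ and $k'\sim\nu(\cdot\mid\tau>K)$. A special client stops at $k$. An ordinary client stops at $k$ with probability
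$$\frac{\pi(4-\Lambda_k)}{4-\pi},$$
and otherwise continues to $k'$. This number lies in $[0,1]$ because $0\le\Lambda_k\le(1+\vartheta)^{KD}\le4$ and $\pi\le1/2$. The rule is a stopping time.

Given $k$ and $k'$, the stopped records have sub-density
$$\tfrac\pi4\Lambda_k+\tfrac\pi4(4-\Lambda_k)=\pi$$
with respect to fair signs. Thus the stopped ordinary clients exactly cancel the signal of the special ones. The continuing clients are all ordinary, and their records have sub-density $1-\pi+\frac\pi4(\Lambda_k-1)$.

It follows that $\tau\sim\nu$. The density with respect to $U$ is $1$ on $\{\tau\le K\}$, and it is $1+\frac{\pi}{4(1-\pi)}\mathbb E_k(\Lambda_k-1)$ elsewhere. Jensen's inequality and (6) give
$$\chi^2\le\frac{\pi^2}{16(1-\pi)}\cdot2KD\vartheta^2\le4KD\theta^2.$$

**(A)** Give every client bias $\vartheta=\theta$. Let $\pi_0=\Pi(\tau_{\min})$, and let $\Lambda'$ be the likelihood ratio of samples $\tau_{\min}+1,\dots,\tau_{\max}$. For small $\theta D$, we have $\Lambda'\ge1-\pi_0$.

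With probability $(1-\pi_0)/\Lambda'$, draw $\tau$ from $\nu(\cdot\mid\tau>\tau_{\min})$. Otherwise set $\tau=\tau_{\min}$. The first event has probability $1-\pi_0$, and conditionally on it the later signs are fair. The record therefore has density $\Lambda_{\tau_{\min}}$. Apply (6). ∎

If the support of $\nu$ is an interval of integers, the construction for (A) needs to inspect only the sample in progress. For $k\ge\tau_{\min}$, complete step $k+1$ with probability $\nu(\tau>k\mid\tau\ge k)$ divided by that sample's likelihood ratio. The record has the same law as above.

### B.2 Properties of the Hard Objective

Let $x=(x_1,\dots,x_n)$ with $x_j\in\mathbb R^d$, and let $u_1,\dots,u_n\in\{\pm d^{-1/2}\}^d$. Put
$$\rho(v)=v/\sqrt{1+\|v\|^2},\qquad \zeta_j=\langle u_j,\rho(x_j)\rangle,\qquad\zeta_0=1.$$
Fix $C^\infty$ functions $\Gamma,\Psi,\varphi$ with values in $[0,1]$ such that:

- $\Gamma=0$ on $(-\infty,1/16]$ and $\Gamma=1$ on $[1/8,\infty)$;
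- $\Psi$ is nondecreasing, $\Psi=0$ on $(-\infty,1/8]$ and $\Psi=1$ on $[1/4,\infty)$;
- $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$.

Let $\Theta_j=\varphi\big(\sum_{l\ge j}\Gamma(\zeta_l)^2\big)$. For $\omega=(\omega^0,\omega')\in\{\pm1\}\times\{\pm1\}^d$, define
$$\mathcal F(x)=\sum_{j=1}^n\sqrt{1+\|x_j\|^2}-\sum_{j=1}^n\Psi(\zeta_{j-1})(1+\zeta_j),$$
$$\mathcal G(x;\omega)=-\sum_{j=1}^n\Psi(\zeta_{j-1})\,\Theta_j\,\big(\omega^0+\langle u_j\odot\omega',\rho(x_j)\rangle\big),$$
where $\odot$ is the coordinatewise product. Write $\mathcal G(x)=\mathcal G(x;\mathbf 1)$. Under bias $\theta_i$, we have $\mathbb E\mathcal G(x;\omega)=\theta_i\mathcal G(x)$.

**Lemma 5** (The Chain).

*(a) The derivatives of $\mathcal G(\cdot;\omega)$ of orders $1,\dots,s+1$ are bounded by $C$, and so are those of $\mathcal F$ of orders $2,\dots,s+1$. Also, $\|\nabla\mathcal F\|\le C\sqrt n$ and $\mathcal F(0)-\inf\mathcal F\le2n$.*

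*(b) If $\zeta_n\le1/4$, then $\|\nabla\mathcal F(x)\|\ge1/5$.*

*(c) Let $1\le k\le n$ and $j=1+\max\{l<k:\zeta_l>1/8\}$. If $\zeta_l<1/16$ for all $l\ge k$, then $\nabla(\mathcal F-\mathcal G)(x)$ and $\nabla\mathcal G(x;\omega)$ are functions of $x$, of $u_1,\dots,u_{k-1}$, and of the* clue $(\omega^0,\sqrt d\,u_j\odot\omega')$.

*Proof.* (a) On any line, $\sqrt{1+\|v\|^2}$ has the form $\sqrt{a^2+t^2}$ with $a\ge1$. Its derivatives of each positive order are therefore bounded independently of $d$. The same holds for its gradient $\rho$. Each term of $\mathcal F$ involves at most two adjacent blocks, which gives the derivative bounds for $\mathcal F$. The gap bound follows from $0\le1+\zeta_j\le2$.

Let $S_j=\sum_{l\ge j}\Gamma(\zeta_l)^2$. Then $\|\nabla S_j\|\le C\sqrt{S_j}$, and the higher derivatives of $S_j$ are block diagonal with bounded blocks. Since $\varphi$ vanishes for $S_j\ge1$, the derivatives of $\Theta_j$ are bounded.

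The $j$th term of $\mathcal G$ vanishes, together with all its derivatives, unless $\zeta_{j-1}>1/8$ and $\zeta_l<1/8$ for all $l\ge j$. At most one $j$ satisfies both conditions. This proves (a).

(b) Let $j$ be the first index with $\zeta_j\le1/4$. Write $\zeta=\zeta_j$, $\rho=\rho(x_j)$ and $a=\sqrt{1+\|x_j\|^2}$. Since $\Psi(\zeta_{j-1})=1$ and $\Psi'\ge0$,
$$\nabla_{x_j}\mathcal F=\rho-\beta(u_j-\zeta\rho)\qquad\text{for some }\beta\ge1/a.$$
Note that $\|u_j-\zeta\rho\|\le1$. If $\beta\le1/2$, then $a\ge2$ and $\|\rho\|\ge\sqrt3/2$. The gradient norm is then at least $(\sqrt3-1)/2$.

If $\beta>1/2$, then, because $\zeta\in[-1,1/4]$,
$$\langle u_j,\nabla_{x_j}\mathcal F\rangle\le\zeta-(1-\zeta^2)/2\le-7/32.$$

(c) We have
$$\mathcal F-\mathcal G=\sum_l\sqrt{1+\|x_l\|^2}-\sum_l\Psi(\zeta_{l-1})(1-\Theta_l)(1+\zeta_l).$$
Near $x$, both $\Gamma(\zeta_l)$ and $\Psi(\zeta_l)$ vanish for $l\ge k$. Hence $\Theta_l=1$ for $l\ge k$, and the display involves only $u_1,\dots,u_{k-1}$.

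In $\mathcal G(\cdot;\omega)$, only term $j$ contributes to the gradient. Its factor $\Psi(\zeta_{j-1})\Theta_j$ involves only $u_1,\dots,u_{k-1}$. Its other factor is determined by the clue. ∎

### B.3 Proof of Theorem 2

**The instance.** Take $\alpha$ and $b$ from Lemma 4. In (C) and (S), choose $K$ to attain the minimum defining $\tau_\star$. In all four models this gives
$$\alpha^{1/s}/b\ge c/\tau_\star.\tag{7}$$
For a large constant $C_1$ and a small constant $c_1$, set
$$\eta=8\sqrt\epsilon,\qquad\theta=C_1\eta,\qquad\lambda=(C_1\eta/\alpha)^{1/s},\qquad n=\Big\lfloor\frac{c_1}{\eta\lambda}\Big\rfloor,\qquad d=\lceil\ln^2(1/\epsilon)\rceil,$$
and let $D=d+1$. For small $\epsilon$, Lemma 4 applies, $\lambda\le1$ and $n\ge1$.

Draw the $u_j$ independently and uniformly. Use the coin model of Lemma 4, the exact lower-level objective $g_i=\mu y^2/2$, and
$$f(x;\omega)=\eta\lambda\,\big[\mathcal F-\mathcal G+\theta^{-1}\mathcal G(\cdot;\omega)\big](x/\lambda).$$
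Then
$$f_i(x)=\eta\lambda\,[\mathcal F+(\theta_i/\theta-1)\mathcal G](x/\lambda),\qquad\Phi(x)=\eta\lambda\mathcal F(x/\lambda).$$
Lemma 5(a) verifies the assumptions:

- Derivatives of $f_i$ of orders $2,\dots,s+1$ are at most $C\eta\lambda^{-s}/\alpha=C/C_1\le L$.
- Since $\lambda\ge C_1\eta/\alpha$, we have $\|\nabla f_i\|\le C\eta(\sqrt n+1/\alpha)\le C(\sqrt{c_1/C_1}+1/C_1)\le L$.
- The gradient noise has norm at most $C\eta/\theta\le\sigma$.
- The initial gap is at most $2n\eta\lambda\le2c_1\le\Delta$.

Let $m=\lfloor1/(2048\,b\theta^2)\rfloor$, which is positive for small $\epsilon$. We show that $nm$ clients do not suffice. Fix all random seeds of the algorithm, and process the clients one after another in $n$ phases of $m$ clients each. Below, $\zeta_l$ is evaluated at the query point divided by $\lambda$.

**A simulated run.** In phase $k$, answer every query by the formula in Lemma 5(c), whether or not its hypothesis holds. That is, replace $\Gamma(\zeta_l)$ and $\Psi(\zeta_l)$ by zero for $l\ge k$.

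In this run, let $\mathcal E_l$ be the event that some query in phases $1,\dots,l$ has $\zeta_l\ge1/16$. Count the output as a query of phase $n$. Use the same clients, samples and step counts in the real and simulated runs. If no $\mathcal E_l$ occurs, the two runs coincide.

**Each $\mathcal E_l$ is unlikely.** Condition on $u_1,\dots,u_{l-1}$ and on phases $1,\dots,l-1$. The vector $u_l$ is still uniform.

In phase $l$, define a client's *view* to be its step count together with its clues. The views determine all answers and queries in this phase.

Given $u_l$ and the earlier views, each clue is the corresponding sample multiplied by a sign vector that is determined by the preceding clues. For each value of $\tau$, the map from records to views is therefore a bijection, and it preserves $U$. So the conditional density of a view with respect to $U$ has second moment $1+\chi^2$.

By successive conditioning, the joint density of the $m$ views has second moment at most
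$$(1+bD\theta^2)^m\le e^{D/2048}\le e^{d/1024}.$$

If the views were instead drawn from $U^{\otimes m}$, every query in phases $1,\dots,l$ would be independent of $u_l$. There are at most $N_q=nm\tau_{\max}+1$ such queries. Since $\|\rho\|\le1$, Hoeffding's inequality would bound the probability of $\mathcal E_l$ by $N_qe^{-d/512}$. The Cauchy–Schwarz inequality now gives
$$\Pr(\mathcal E_l)\le\big(e^{d/1024}\,N_q\,e^{-d/512}\big)^{1/2}=\sqrt{N_q}\,e^{-d/2048}.$$

**Conclusion.** Both $n$ and $N_q$ are polynomial in $1/\epsilon$, whereas $d\ge\ln^2(1/\epsilon)$. For small $\epsilon$, no $\mathcal E_l$ occurs with probability at least $1/2$. In that case, Lemma 5(b) gives $\|\nabla\Phi(\hat x)\|\ge\eta/5$.

Averaging over the seeds, some fixed choice of the $u_j$ satisfies
$$\mathbb E\|\nabla\Phi(\hat x)\|^2\ge\eta^2/50>\epsilon.$$
Hence, by (7),
$$PT^*(\epsilon)>nm\ge c\,\frac{\alpha^{1/s}}b\,\eta^{-3-1/s}\ge\frac{c'}{\tau_\star}\,\epsilon^{-3/2-1/(2s)}.\qquad∎$$

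### B.4 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* For small $\epsilon$, the last term in Theorem 1 dominates. Together with Theorem 2, this proves the first claim.

Suppose the clients are identical and $\tau$ is a stopping time. The reply prescribed for (I) is then
$$Y=\frac\tau{\bar\tau}AH+\frac1{\bar\tau}\sum_m\mathbf 1\{\tau\ge m\}(X_m-AH).$$
The second term is a martingale sum with second moment at most $S^2/\bar\tau$. Thus Lemma 2 and Theorem 1 hold with the parameters of (I). The lower bound for (I) uses identical clients, so it applies as well. ∎

*Proof of Proposition 1.* Apply Lemma 4 in (S) with $D=1$, $K=\tau_{\min}$ and $\theta=3\sqrt\epsilon/\sigma$. Consider the two problems with $g_i=\mu y^2/2$ and $f(x;\omega)=\pm\sigma\omega\sin x$. Both satisfy the assumptions for small $\epsilon$, and they have $\nabla\Phi(0)=\pm3\sqrt\epsilon$.

The observations are the same function of the step counts and the signed coins $\pm\omega$ in both problems. Suppose $N$ clients are used, with $4N\tau_{\min}\theta^2\le1/5$. In either problem, the law of these data is within total variation distance $\frac12\sqrt{e^{1/5}-1}<1/4$ of $U^{\otimes N}$.

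The two laws are therefore within distance $1/2$ of each other. In one of the problems, the estimate fails to have the correct sign with probability at least $1/4$. Its mean squared error is then at least $9\epsilon/4>\epsilon$. ∎
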